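# A Short Proof of Threshold Uniqueness in Four Delayed Dividend Models without Ruin Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dividend problem of Bayraktar and Egami, in which each payment has a fixed cost and is made after a fixed delay. Their main proposition asserts that the smooth-fit equation for the payment threshold has a unique solution. We give a short proof, for their four cash models and under their assumptions, when ruin is not penalized. The proof writes the value of a threshold strategy as a ratio and counts sign changes. It uses neither optimal stopping nor a fixed point. With a ruin penalty, the same argument gives at most two solutions, and an exact condition for there to be a single, optimal one. Examples show that the original assumptions do not imply uniqueness when the penalty is large or the diffusion is arbitrary.

## 1. Introduction

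In this paper we revisit the problem of a firm that pays dividends until ruin, subject to a fixed fee and an implementation delay. The firm commits to a payment when its cash reaches a level $b$. After the delay, if the firm is still solvent, its cash is reset to a level $a<b$. Bayraktar and Egami [4] study these strategies for four cash processes: Brownian motion with drift, the Ornstein–Uhlenbeck process, a square-root process and geometric Brownian motion. Their algorithm rests on [4, Proposition 4.1], according to which the smooth-fit equation for $b$ has a unique solution for a given $a$.

The only earlier argument that we know is the one in [4], which adapts [3]. It introduces a family of optimal stopping problems, describes their values by the concave majorants of Dayanik and Karatzas [5], proves a Lipschitz bound in the parameter, and finds a fixed point. Its assumptions are then checked model by model, by computing the delayed reward and differentiating it twice.

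We use none of these steps. After conditioning on survival during the delay, the quantity to be maximized becomes the slope of a chord from a fixed point to a plane curve. No line can meet this curve with the sign pattern $-,+,-,+$, so the curve is first convex and then concave. The solutions of the smooth-fit equation correspond to the tangents through the fixed point, which are then easy to count.

The ingredients are classical. Without delay, threshold problems are reduced to ordinary maximization in, for example, Alvarez and Lempa [1]. The condition on the drift that we exploit is that of Shreve, Lehoczky and Gaver [12] and Paulsen [11]. The principle that a diffusion cannot create sign changes goes back to Sturm. See Karlin and McGregor [8] and Evans and Williams [6] for probabilistic treatments, and Matano [10] and Angenent [2] for parabolic equations. We prove the case we need by a martingale version of the familiar device of following each sign back to the initial time. A single sign change of a delayed quantity also underlies the analysis of options with delivery lags by Liang and Yang [9]. Our contribution is the reduction that lets this principle settle the dividend problem.

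Without a ruin penalty we obtain [4, Proposition 4.1] in full for the models of [4]. That paper also allows a penalty in the Ornstein–Uhlenbeck model. There the proposition is false as stated, and we prove a corrected version. It is also false if read as a statement about arbitrary diffusions. The argument in [4] passes from concavity near infinity to the uniqueness of a tangency point, and that step needs information on the whole half-line. Lemma 4.4 below supplies it.

Section 2 states the problem and Section 3 derives the ratio. Section 4 proves the theorem, and Section 5 gives the two counterexamples. All references to [4] are to its arXiv version.

## 2. Statement of the Problem

The uncontrolled cash process $X$ follows one of

$$
\begin{aligned}
dX_t&=\mu\,dt+\sigma\,dW_t, & dX_t&=-\rho X_t\,dt+dW_t,\\
dX_t&=(1-2\rho X_t)\,dt+2\sqrt{X_t}\,dW_t,\qquad & dX_t&=\mu X_t\,dt+\sigma X_t\,dW_t,
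\end{aligned}\tag{2.1}
$$

where $\sigma,\rho>0$. Ruin occurs at the hitting time $\tau$ of a level $d$, with $d=0$ in the first three models and $d>0$ in the last. The discount rate $\alpha$, the fee $\lambda$ and the delay $\Delta$ are positive. The penalty at ruin is $P\ge0$.

Let $\mathcal A$ be the generator of $X$, and put $L=\mathcal A-\alpha$. Let $\psi$ and $\varphi$ be the increasing and decreasing fundamental solutions of $Lu=0$, with $\varphi(d)=1$. Set

$$
F=\psi/\varphi,\qquad g=\psi-\psi(d)\varphi,\qquad J_\beta=\beta g-P\varphi .
$$

Fix $a\ge d$, and define

$$
\begin{gathered}
h(x)=\mathbb P^x(\tau>\Delta),\qquad j(x)=\mathbb E^x\big[e^{-\alpha\tau}1_{\{\tau\le\Delta\}}\big],\\
r(x;a)=\mathbb E^x\big[(X_\Delta-a-\lambda)1_{\{\tau>\Delta\}}\big]-Pe^{\alpha\Delta}j(x).
\end{gathered}
$$

The last term accounts for a penalty incurred during the delay, as in [4, (3.4)].

On $[d,b]$, the value of the strategy $(a,b)$ solves $Lu=0$ with $u(d)=-P$, so it equals $J_\beta$ for some $\beta$. This number $\beta=\beta(b)$ is determined by the renewal equation at $b$:

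$$
G(b,\beta)=0,\qquad G(x,\beta)\triangleq e^{-\alpha\Delta}\big[r(x;a)+h(x)J_\beta(a)\big]-J_\beta(x).\tag{2.2}
$$

This is [4, (4.9)]. (In its solved form [4, (4.10)], $F(b)-F(a)$ is a misprint for $F(b)-F(0)$.) The threshold $b>a$ is to be chosen to maximize $\beta(b)$. With $R=(r(\cdot\,;a)/\varphi)\circ F^{-1}$ and $H=(h/\varphi)\circ F^{-1}$, the smooth-fit equation [4, (4.12)] reads

$$
\beta(b)=e^{-\alpha\Delta}\Big[R'(F(b))+H'(F(b))\,J_{\beta(b)}(a)\Big],\qquad b>a.\tag{2.3}
$$

Proposition 4.1 of [4] asserts that (2.3) has a unique solution under the following assumption.

**(BE)** $r(a;a)<0$, $\ \sup_x r(x;a)>0$, $\ 0<h<1$ on $(d,\infty)$, and $R$ and $H$ are increasing and concave on $(y,\infty)$ for some $y\ge F(a)$.

## 3. Characterization of the Slope

### 3.1. Elementary properties of the models

Up to ruin, $X=\chi(Z)$, where $\chi(z)=z,\ z,\ z^2,\ de^z$ in the four models, and $\tau$ is the first zero of $Z$. In the first and last models, $Z$ is a Brownian motion with volatility $\sigma$ and a constant drift $\nu$. In the other two, it is the Ornstein–Uhlenbeck process of (2.1).

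Let $n_v$ be the centered normal density with variance $v$, and let $Q(t)=(1-e^{-2\rho t})/(2\rho)$. By the reflection principle, the transition density of $Z$ killed at $0$ is, respectively,

$$
e^{\frac{\nu(y-z)}{\sigma^2}-\frac{\nu^2t}{2\sigma^2}}\big[n_{\sigma^2t}(y-z)-n_{\sigma^2t}(y+z)\big]
\quad\text{or}\quad
n_{Q(t)}(y-ze^{-\rho t})-n_{Q(t)}(y+ze^{-\rho t}).\tag{3.1}
$$

In the Brownian case, $\psi$ and $\varphi$ are exponentials in $z$. In the Ornstein–Uhlenbeck case we may take them to be multiples of

$$
\int_0^\infty s^{\alpha/\rho-1}e^{\pm sz-s^2/(4\rho)}\,ds.
$$

(Another choice of $\psi$ only multiplies $g$ by a positive constant.) The processes $e^{-\alpha t}\psi$ and $e^{-\alpha t}\varphi$, evaluated along $Z$, are martingales. For the integrals, this follows from $\mathbb E^ze^{sZ_t}=\exp(sze^{-\rho t}+s^2Q(t)/2)$ and the substitution $s'=se^{-\rho t}$. Optional sampling gives

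$$
\mathbb E^x\big[g(X_t)1_{\{\tau>t\}}\big]=e^{\alpha t}g(x),\qquad
\mathbb E^x\big[\varphi(X_\Delta)1_{\{\tau>\Delta\}}\big]=e^{\alpha\Delta}\big(\varphi(x)-j(x)\big).\tag{3.2}
$$

In each model, $\mathbb E^xX_\Delta=c_1x+c_0$ with $c_1>0$. By the strong Markov property, the event $\{\tau\le\Delta\}$ contributes $O(1-h(x))$ to this mean. Thus, as $x\to\infty$,

$$
h(x)\to1,\qquad \mathbb E^x\big[X_\Delta1_{\{\tau>\Delta\}}\big]=c_1x+c_0+o(1).\tag{3.3}
$$

For geometric Brownian motion, $\psi(x)=x^p$, where $p$ is the positive root of $\frac12\sigma^2p(p-1)+\mu p=\alpha$. Hence $p-1$ has the sign of $\alpha-\mu$. Until the end of Section 4.1 we assume $\mu<\alpha$ in this model; Section 4.2 shows that (BE) forces it. In the other models $\psi$ grows at least exponentially in $z$. Since $Lx$ is the drift minus $\alpha x$, all four models satisfy

$$
x\mapsto Lx\ \text{ is decreasing},\qquad g(x)/x\to\infty\quad(x\to\infty).\tag{3.4}
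$$

### 3.2. The slope as a ratio

For $x>d$, write $\bar f(x)=\mathbb E^x[f(X_\Delta)\mid\tau>\Delta]$. Put

$$
m(x)=x+P\varphi(x),\qquad U=\bar m-m(a)-\lambda,\qquad D=\bar g-g(a).
$$

Substituting (3.2) in (2.2) gives

$$
G(x,\beta)=e^{-\alpha\Delta}h(x)\big[U(x)-\beta D(x)\big].
$$

Since $\bar g=e^{\alpha\Delta}g/h>g$, we have $D(x)>0$ whenever $x\ge a$ and $x>d$. Therefore

$$
\beta(b)=\frac{U(b)}{D(b)}.\tag{3.5}
$$

Equation (2.3) says that the derivative of $(G(\cdot,\beta(b))/\varphi)\circ F^{-1}$ vanishes at $F(b)$. As $G(b,\beta(b))=0$, this is equivalent to $U'(b)=\beta(b)D'(b)$. So *the solutions of (2.3) are exactly the critical points of $\beta$ in $(a,\infty)$.* Finally, (3.3) and (3.4) give

$$
U(b)\to\infty,\qquad D(b)\to\infty,\qquad \beta(b)\to0\qquad(b\to\infty).\tag{3.6}
$$

## 4. Existence and Uniqueness of the Threshold

### 4.1. The main result

**Theorem 4.1.** *Let $X$ be one of the processes (2.1), with $\mu<\alpha$ in the case of geometric Brownian motion. Let $a\ge d$.*

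*(i) If $P=0$ and $r(a;a)<0$, then (2.3) has exactly one solution, and this solution maximizes $\beta$ on $(a,\infty)$.*

*(ii) For every $P\ge0$, equation (2.3) has at most two solutions. The conclusion of (i) holds if and only if $\beta'>0$ on some interval $(a,a+\varepsilon)$.*

By (3.5), $\beta(b)$ is the slope of the chord from $(g(a),m(a)+\lambda)$ to the point $(\bar g(b),\bar m(b))$. Three lemmas determine the shape of the curve traced by this point.

**Lemma 4.2.** *For $f\in\{g,m\}$, the function $\bar f$ is real analytic on $(d,\infty)$. If $f$ is strictly increasing, then $\bar f'>0$.*

*Proof.* By (3.1), the law of $Z_\Delta$ given $Z_0=z$ and $\tau>\Delta$ has a density proportional to $\omega(y)\sinh(\kappa zy)$. Here the constant $\kappa>0$ and the function $\omega>0$ do not depend on $z$. Thus

$$
\bar f(\chi(z))=\frac{\int_0^\infty f(\chi(y))\,\omega(y)\sinh(\kappa zy)\,dy}{\int_0^\infty \omega(y)\sinh(\kappa zy)\,dy}.
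$$

Both integrals converge absolutely for every $z>0$, so they are entire in $z$. The derivative of the quotient is the covariance, under this law, of $f(\chi(Z_\Delta))$ and $\kappa Z_\Delta\coth(\kappa zZ_\Delta)$. The function $y\coth y$ is strictly increasing for $y>0$, and two strictly increasing functions of a nondegenerate random variable have positive covariance. ∎

**Lemma 4.3.** *Let $k=m-\gamma g-c$ with $\gamma,c\in\mathbb R$. If $\bar k$ takes the signs $-,+,-,+$ at four increasing points of $(d,\infty)$, then $k$ also does so at some four such points.*

*Proof.* Let $w(t,x)=\mathbb E^x[k(X_t)1_{\{\tau>t\}}]$. This function vanishes at $x=d$, and it is continuous on $[0,\Delta]\times[d,\infty)$ except possibly at $(0,d)$. Continuity follows from (3.1) for $m-c$, which grows linearly, and from (3.2) for $g$. Since $\tau\ne\Delta$ almost surely,

$$
M_t=w(\Delta-t,X_{t\wedge\tau}),\qquad 0\le t\le\Delta,
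$$

is a continuous martingale with $M_0=h(x)\bar k(x)$. If $M_0\neq0$, then with positive probability $M$ never vanishes. Otherwise, stopping at its first zero would give $M_0=0$.

Hence from each of the four points there starts a continuous path $\xi:[0,\Delta]\to(d,\infty)$ along which $w(\Delta-t,\xi(t))$ keeps its initial sign. Neighboring paths carry opposite signs, so they never meet, and they keep their order. As $w(0,\cdot)=k$ on $(d,\infty)$, their endpoints are the required points. ∎

**Lemma 4.4.** *Let $\theta=\bar m'/\bar g'$. There are no points $x_1<x_3$ with $\theta'(x_1)<0<\theta'(x_3)$.*

*Proof.* Suppose there are. The minimum of $\theta$ on $[x_1,x_3]$ is attained at an interior point $x_2$, and at neither endpoint. For any $\gamma$, choose $c$ so that $k=m-\gamma g-c$ satisfies $\bar k(x_2)=0$. Then

$$
\bar k(x)=\int_{x_2}^x\big(\theta(s)-\gamma\big)\,\bar g'(s)\,ds .
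$$

For $\gamma=\theta(x_2)$ we get $\bar k(x_1)<0<\bar k(x_3)$. Increase $\gamma$ slightly. These two inequalities persist, and now $\bar k'(x_2)<0$. So $\bar k$ takes the signs $-,+,-,+$, and by Lemma 4.3 so does $k$.

It follows that $k$ has a positive local maximum at some $u$, and a negative local minimum at some $v>u$. At these points $Lk(u)<0<Lk(v)$. But $Lk=Lx+\alpha c$ is decreasing by (3.4), a contradiction. ∎

**Proof of Theorem 4.1.** Let $\Gamma=\theta D-U$. Since $U'=\theta D'$,

$$
\beta'=\frac{D'}{D^2}\,\Gamma,\qquad \Gamma'=\theta' D .
$$

Both $D$ and $D'$ are positive on $(a,\infty)$, so the solutions of (2.3) are the zeros of $\Gamma$ there.

The function $\theta$ is not constant, since otherwise $U$ would be an affine function of $D$, contrary to (3.6). By analyticity, the zeros of $\theta'$ are isolated. Lemma 4.4 therefore gives $x^*\in[a,\infty]$ such that $\Gamma$ is strictly increasing on $(a,x^*)$ and strictly decreasing on $(x^*,\infty)$. In particular, $\Gamma$ has at most two zeros in $(a,\infty)$.

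By (3.6), $\beta$ is eventually positive and tends to $0$, so $\Gamma$ takes negative values. If $\Gamma>0$ just to the right of $a$, it thus has exactly one zero, where it passes from positive to negative. This zero maximizes $\beta$. Conversely, if the only critical point $b$ is a maximizer, then $\beta'$ has constant sign on $(a,b)$, and that sign is positive. This proves (ii).

In case (i) we have $a>d$, because $r(d;d)=0$. Also $m(x)=x$, so $\theta>0$ by Lemma 4.2. Hence

$$
\Gamma(a)=\theta(a)D(a)-\frac{r(a;a)}{h(a)}>0,
$$

and (ii) applies. ∎

**Remark 4.1.** For $a>d$, the number $\Gamma(a)$ is an affine function of $P$. So if the assumptions of (i) hold at $P=0$, its conclusion persists for all sufficiently small $P>0$.

### 4.2. Does (BE) imply the assumptions of Theorem 4.1?

It does. We only have to show that concavity of $R$ near infinity forces $\mu<\alpha$ for geometric Brownian motion. By (3.3),

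$$
r(x;a)=e^{\mu\Delta}x-a-\lambda+o(1).
$$

Let $y=F(x)\to\infty$. If $\mu>\alpha$, then $p<1$ and $R(y)/y=r(x;a)/x^p\to\infty$. If $\mu=\alpha$, then $p=1$, and

$$
R(y)-e^{\mu\Delta}y=-\frac{a+\lambda+o(1)}{\varphi(x)}
$$

tends to $-\infty$ while being $o(y)$. Neither behavior is possible when $R$ is concave on a half-line. We have proved the following.

**Corollary 4.5** ([4, Proposition 4.1] with $P=0$). *In each of the models (2.1) without a ruin penalty, (BE) implies that (2.3) has a unique solution.*

## 5. Examples

In both examples below, (BE) holds and (2.3) has more than one solution. They are not used in the proof above.

To check (BE), we use a standard consequence of the chain rule (see [5]): the second derivative of $(f/\varphi)\circ F^{-1}$ at $F(x)$ has the sign of $Lf(x)$. The backward equation gives $Lh=\partial_\Delta h-\alpha h<0$. In both examples $0<h<1$ and $F(\infty)=\infty$. Moreover, a positive, strictly concave function on an interval $(y,\infty)$ is increasing. So (BE) follows from

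$$
r(a;a)<0,\qquad r(x;a)\to\infty,\qquad Lr(x;a)\to-\infty\quad(x\to\infty).\tag{5.1}
$$

### 5.1. Ornstein–Uhlenbeck process with a large penalty

Fix $a>0$, and let $N$ be the standard normal distribution function. From (3.1),

$$
h(x)=2N\!\left(\frac{xe^{-\rho\Delta}}{\sqrt{Q(\Delta)}}\right)-1,\qquad
r(x;a)=xe^{-\rho\Delta}-(a+\lambda)h(x)-Pe^{\alpha\Delta}j(x).
$$

The function $\partial_\Delta h$ is bounded in $x$, and $Lj=-e^{-\alpha\Delta}\partial_\Delta h$. Hence $Lr=-(\rho+\alpha)e^{-\rho\Delta}x+O(1)$, and both limits in (5.1) hold.

As $\Delta\to0$, we have $0\le j(a)\le1-h(a)=o(\Delta)$. We can therefore fix $\Delta$ so small that $r(a;a)<0$ for all $P\ge0$, and

$$
\bar\varphi(a)=e^{\alpha\Delta}\,\frac{\varphi(a)-j(a)}{h(a)}>\varphi(a).
$$

Since $\bar\varphi(x)\to0$ as $x\to\infty$, there is $b_1>a$ with $\bar\varphi(b_1)<\varphi(a)$. The coefficient of $P$ in $U$ is $\bar\varphi-\varphi(a)$. So for all large $P$,

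$$
\beta(a)>0>\beta(b_1).
$$

By (3.6), $\beta$ then has a negative local minimum and a positive local maximum in $(a,\infty)$. Both solve (2.3). If the term containing $j$ is left out of the definition of $r$, the same argument works with $j$ replaced by $0$.

### 5.2. A different diffusion, without penalty

Take $d=P=0$ and $\alpha=a=\lambda=1$. Choose a smooth function $g$ on $[0,\infty)$ with $g'>0$, equal to $\sinh x$ near $0$ and near infinity, and with

$$
g(1)=1,\qquad g(3)=2,\qquad g(4)=5,\qquad g(7)=6.
$$

Let $dX_t=\mu(X_t)\,dt+\sqrt2\,dW_t$, where $\mu=(g-g'')/g'$. This drift is smooth and compactly supported. Also $Lg=0$ and $g(0)=0$, so $g$ is the function of Section 2 for a suitable normalization of $\psi$.

The function $u(t,x)=\mathbb E^x[(X_t-2)1_{\{\tau>t\}}]-x$ is bounded for $t\le2\Delta$, and it solves $u_t=u_{xx}+\mu u_x+\mu$. By the interior Schauder estimates [7, Chapter 3], a bounded solution of this equation has $u_x$ and $u_{xx}$ bounded at any fixed distance from the lines $t=0$ and $x=0$. Thus $r(x;1)=x+O(1)$ and $Lr(x;1)=-x+O(1)$ for $x\ge1$.

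As $\Delta\to0$, we have $h(b)\to1$ and $r(b;1)\to b-2$ for each $b>0$. So (5.1) holds for small $\Delta$, and $\beta(1)<0$. By (2.2), for $b>1$,

$$
\beta(b)=\frac{r(b;1)}{e^{\Delta}g(b)-h(b)}\longrightarrow\frac{b-2}{g(b)-1}.
$$

The limits at $b=3,4,7$ are $1,\frac12,1$. For small $\Delta$, therefore, $\beta$ has an interior maximum on $[1,4]$ and a strictly smaller interior minimum on $[3,7]$. Both solve (2.3).

## 6. Conclusion

In the four models of [4], conditioning on survival turns the choice of a threshold into a question about tangents to a curve that is convex and then concave. Without a ruin penalty, this proves the uniqueness asserted in [4, Proposition 4.1]. With a penalty, (BE) leaves at most two solutions. There is then a single, optimal one exactly when $\beta'$ is positive immediately to the right of $a$.
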